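# Nonconvex Sparse Learning via Hard Thresholding with Arbitrarily Small Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovery guarantees for gradient hard thresholding bound the step size from below, because a small enough step turns every wrong support into a trap. We show that for Gaussian sparse regression the trajectory started at zero avoids these traps. With polylogarithmic overhead in sparsity and sample size, it reaches a nearly optimal estimation error at a linear rate, simultaneously for all step sizes up to a constant fraction of the stability limit. The result covers equicorrelated designs, whose restricted condition number is proportional to the sparsity level, and variance reduced updates with single-sample mini-batches. For equicorrelated designs it needs an *upper* bound on the sample size. We show that this bound is sharp up to logarithms: with more data, the same algorithm can miss every true variable forever.

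## 1 Introduction

Sparsity is the standard structural assumption in high dimensional regression, and the most direct way to impose it is a cardinality constraint:

$$\min_{\theta\in\mathbb R^d}\ \mathcal F(\theta)=\frac1{2N}\|y-A\theta\|_2^2\quad\text{subject to }\|\theta\|_0\le k. \tag{1.1}$$

Full gradient hard thresholding (FG-HT) takes a gradient step of size $\eta$ and keeps the $k$ largest entries (Blumensath and Davies, 2009). Li, Arora, Liu, Haupt and Zhao (2016) and, independently, Shen and Li (2016) introduced a stochastic variance reduced version, SVRG-HT. Their theory, like that of Jain et al. (2014), recovers a $k^*$-sparse parameter when $k\gtrsim\kappa_s^2k^*$. Here $\kappa_s$ is the restricted condition number at level $s=2k+k^*$. The step must also be large enough: at unit curvature, these arguments need $\eta\gtrsim\sqrt{k^*/k}$.

The simulations of Li et al. lie outside this theory for two structural reasons. Their design is equicorrelated, so $\kappa_s\gtrsim s$. Half of their settings use mini-batches of size $b=1$, and a trace argument gives $\kappa_s\ge s/b$ for every design. In either case no $k$ satisfies $k\gtrsim\kappa_s^2k^*$, and the stable step sizes are of order $1/k$. Yet they report noiseless errors below $10^{-20}$. This suggests a question: **does hard thresholding need a lower bound on its step size at all?**

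The fixed points suggest that it does. A coordinate outside the support enters with value $\eta|\nabla_j\mathcal F|$, which must beat the smallest retained entry. As $\eta\to0$, the least squares fit on every wrong support becomes an attracting fixed point (see Beck and Eldar, 2013, for this stationarity condition).

We prove that, from the zero initialization, no lower bound is needed. When the algorithm is about to stall, the residual turns toward the missing part of the signal. The spurious coordinates in the support were selected before that direction mattered, so about half of them now have the wrong sign. They must pass through zero, and in doing so they release their slots, however small $\eta$ is. Our results are as follows.

1. For independent Gaussian designs, $k=k^*\operatorname{polylog}d$ and $N=k\operatorname{polylog}d$ suffice for all $\eta\in(0,1/8]$ at once (Theorem 3.5).
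2. The same holds for equicorrelated designs and all $\eta\lesssim1/k$, provided $N\le k^2/(k^*\operatorname{polylog}d)$.
3. Just above $N=k^2/k^*$, recovery on equicorrelated designs can fail completely (Theorem 3.8).
4. SVRG-HT inherits the guarantee at every mini-batch size once its step is small enough (Corollary 4.1).

Section 2 describes the iteration, Section 3 states the guarantees, and Section 4 treats SVRG-HT. Section 5 compares with earlier work. Proofs are in Section 6, with auxiliary lemmas proved in the Appendix.

## 2 Algorithm

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_{(k)}$ for the largest norm of $k$ entries of $v$, and $\bar\Phi$ for the standard normal tail. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily.

**Model** Fix $\beta\ge0$. The $N$ rows of $A$ are independent $\mathcal N(0,I+\beta^2\mathbf 1\mathbf 1^\top)$ vectors, and $y=A\theta^*+\sigma z$ with independent $z\sim\mathcal N(0,I)$. Up to scaling, this is the design with correlation $\beta^2/(1+\beta^2)$. The vector $\theta^*\ne0$ is fixed and supported in a set $S^*$ of size $k^*$. Coordinates outside $S^*$ are called *null*. Constants $C$ may depend on $\beta$, and $d$ is always large enough in terms of $\beta$.

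**Algorithm** Starting from $\theta^0=0$, iterate

$$\bar\theta^{t+1}=\theta^t-\eta g^t,\qquad\theta^{t+1}=\mathcal H_k(\bar\theta^{t+1}),\qquad 0<\eta\le\eta_0:=\frac1{8(1+\beta^2k)}. \tag{2.1}$$

FG-HT uses $g^t=\nabla\mathcal F(\theta^t)$. The value $\eta_0$ is within a constant factor of the stability limit of gradient descent on $k$ coordinates.

Let $S_{t+1}$ be the $k$ indices retained at step $t$, and let $S_0$ be any $k$-set. Let $\lambda_t$ be the $k$-th largest magnitude in $\bar\theta^{t+1}$. Put

$$e^t=\theta^*-\theta^t,\qquad E_t=(\|e^t\|^2+\sigma^2)^{1/2},\qquad q=1-\eta.$$

## 3 Theory

Fix an accuracy $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0$. Set

$$\Lambda=\log(d/\varepsilon),\qquad\gamma=\Lambda^{-C_0},\qquad\delta=\sqrt{k\log d/N},\qquad T=\lfloor\Lambda^2/\eta\rfloor.$$

We write $x\preceq y$ if $x\le\Lambda^cy$ for an absolute $c$ that does not depend on $C_0$. Since $C_0$ is chosen last, any fixed positive power of $\gamma$ absorbs such factors.

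**Condition 3.1.** We have $k^*\le\gamma^{10}k$, $k\le\gamma^{10}N$ and $N\le d$. If $\beta>0$, we also have $Nk^*\le\gamma^{10}k^2$.

**Definition 3.2.** A run of (2.1) is *admissible* if the errors $\zeta^t=\nabla\mathcal F(\theta^t)-g^t$ satisfy $\|\zeta^t\|_\infty\le\gamma E_t/\sqrt N$ for all $t\le T$. They may depend arbitrarily on the data.

### 3.1 Computational Theory

The analysis rests on two lemmas about *open* steps. Informally, a step is open when its threshold is low enough to let a typical null coordinate enter. The exact definition is (6.3). Both lemmas hold under Condition 3.1, on one event of probability at least $1-1/d$, for every admissible run.

**Lemma 3.3.** If step $t$ is open, there is $D\preceq\delta E_t$ such that

$$\|e^u\|\le \exp(-\eta(u-t)/4)\,\|e^t\|+D\qquad\text{for all }t\le u\le T.$$

**Lemma 3.4.** Some step $t\le3/\eta$ is open. Moreover, suppose that step $t$ is open, that $\sigma\le\gamma E_t$, and that no step strictly between $t$ and $u\in(t,T]$ is open. Then $E_u\le\gamma^{-7}q^{u-t}E_t$.

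Thus one open step captures most of the remaining signal, and the error cannot stall without producing another open step. Together they give the main result.

**Theorem 3.5.** Under Condition 3.1, with probability at least $1-1/d$, every admissible run with any step size $\eta\in(0,\eta_0]$ satisfies

$$\|\theta^t-\theta^*\|\le\varepsilon\|\theta^*\|+\Lambda^{2C_0}\sigma\sqrt{k/N}\qquad\text{for }\ \frac{C_1}\eta\log\frac\Lambda\varepsilon\le t\le\frac{\Lambda^2}\eta,$$

where $C_1$ is an absolute constant.

**Remark 3.6.** No such theorem holds for all initializations. Almost surely, the least squares fit on each $k$-set that misses part of $\operatorname{supp}(\theta^*)$ has $k$ nonzero entries. Each of these fits is an attracting fixed point once $\eta$ is small enough.

### 3.2 Statistical Theory

Condition 3.1 allows $k$ and $N$ to be polylogarithmic multiples of $k^*$ for every $\beta$. The noise term is then the minimax rate up to logarithms. Without noise, recovery is exact.

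**Corollary 3.7.** Let $\sigma=0$, and let $\theta_{\min}$ be the smallest nonzero magnitude in $\theta^*$. Assume Condition 3.1 with $\varepsilon=\theta_{\min}/(d\|\theta^*\|)$. With probability at least $1-1/d$, FG-HT converges linearly to $\theta^*$ for every $\eta\in(0,\eta_0]$.

The upper bound on $N$ for correlated designs reflects a real transition.

**Theorem 3.8.** Let $\beta>0$, $\sigma=0$, $\theta^*=\mathbf 1_{S^*}$ and $k^*\le k\le d^{1/3}$. Suppose that

$$\frac{k^2\log^3d}{k^*}\le N\le(k^*)^2.$$

With probability at least $1-d^{-1/4}$, for every $\eta\in(0,\eta_0]$, no iterate of FG-HT has a nonzero entry in $S^*$.

**Remark 3.9.** Take $k\approx(k^*)^{1.2}$ and $d=k^3$. With high probability, FG-HT recovers $\mathbf 1_{S^*}$ exactly from $(k^*)^{1.3}$ samples and finds none of its coordinates from $(k^*)^{1.5}$ samples. The common factor shifts every spurious coefficient by about $k^*/k$, while sampling noise spreads them by about $\sqrt{k^*/N}$. When the shift dominates, none of them crosses zero.

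## 4 SVRG-HT with Small Mini-Batches and Delays

Split the data into $n$ mini-batches of size $b$, so that $\mathcal F=\frac1n\sum_if_i$. SVRG-HT uses

$$g^t=\nabla f_{i_t}(\theta^{t'})-\nabla f_{i_t}(\widetilde\theta)+\nabla\mathcal F(\widetilde\theta), \tag{4.1}$$

where the snapshot $\widetilde\theta$ is an iterate at most $m$ steps old. The serial method has $t'=t$, and we allow any delay $0\le t-t'\le m$. If an epoch restarts from a randomly chosen inner iterate, the discarded steps are not counted in $t$.

**Corollary 4.1.** Assume Condition 3.1. With probability at least $1-2/d$, the conclusion of Theorem 3.5 holds for (4.1) whenever $m\eta\le\gamma^2\eta_0/\sqrt{kN}$. This holds for every $b\ge1$ and every sequence of indices and delays.

## 5 Discussion

The table compares sufficient conditions at unit restricted curvature. The earlier results cover general losses and arbitrary initializations, whereas ours uses the Gaussian design and the zero start.

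| Analysis | Required $k/k^*$ | $\eta\to0$ | Equicorrelated design, large $k^*$ |
|---|---|---|---|
| Jain et al. (2014); Li et al. (2016); Shen and Li (2016) | $\eta^{-2}$ | No | No |
| Axiotis and Sviridenko (2022), modified algorithm | $\eta^{-1}$ | No | No |
| Theorem 3.5 | $\operatorname{polylog}(d/\varepsilon)$ | Yes | Yes, up to $N\approx k^2/k^*$ |

The factor $\kappa_s^2$ is tight for plain hard thresholding in the worst case (Liu and Barber, 2018; Axiotis and Sviridenko, 2022). For Gaussian designs and a fixed signal, Cartis and Thompson (2013) prove recovery by excluding wrong fixed points, which again needs a lower bound on the step. Zhou and Lin (2026) study the entry barrier created by decaying steps and remove it by thresholding less often. Correlated designs can also be handled by the Lasso or by preconditioning. Our contribution concerns the unmodified thresholding iteration, for which we know of no earlier guarantee of this kind.

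Two of our devices have precedents. Uniform counting of Gaussian vectors in half-spaces is familiar from random hyperplane tessellations (Plan and Vershynin, 2014). The comparison in Lemma 6.4 is in the spirit of the sandwiching of monotone branching programs by Meka and Zuckerman (2013).

Our results are asymptotic, and the logarithmic exponents are large and unoptimized. They do not certify the particular sizes simulated by Li et al. Corollary 4.1 also needs a much smaller $m\eta$ than those simulations use, so it claims no speedup over FG-HT.

## 6 Proofs of Main Results

### 6.1 Preliminaries

Let $Z$ have independent $\mathcal N(0,I/N)$ columns indexed by $[d]\cup\{0,f\}$. Represent the data as $A_{*j}/\sqrt N=Z_j+\beta Z_f$ and $z/\sqrt N=Z_0$. Put $\Delta=Z^\top Z-I$, and pad vectors with zeros as needed. Define

$$\nu_t=\beta\mathbf 1^\top e^t,\qquad R^t=\frac{y-A\theta^t}{\sqrt N}=Z(e^t,\sigma,\nu_t),\qquad c_t=\beta\langle Z_f,R^t\rangle.$$

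Then

$$\bar\theta^{t+1}=q\theta^t+\eta(\theta^*+\xi^t),\qquad\xi^t_j=c_t+[\Delta(e^t,\sigma,\nu_t)]_j+\zeta_j^t. \tag{6.1}$$

Let $\mathcal E$ be the span of the columns indexed by $S^*\cup\{0,f\}$. For null $j$, let $G_j$ be the projection of $\sqrt NZ_j$ onto $\mathcal E$. Given the spanning columns, these $d'=d-k^*$ vectors are independent with the standard Gaussian law $\mathsf P$ on $\mathcal E$.

Define $z_*$ by $\bar\Phi(z_*)=8k/d$, and set

$$\chi_j=\min(|\theta_j^*|,\delta E_0)\,\mathbf 1\{\sqrt N|\langle Z_j,Z_f\rangle|>z_*\|Z_f\|\}.$$

Let $Q$ round to the nearest point of $\gamma^{1/4}\mathbb Z\cap[-\Lambda,\Lambda]$. A *path set* is a set of the form

$$\Big\{G\in\mathcal E:\ \text{for some }0\le s<t_a,\ \ \sum_{r=s}^u\phi_r\big(Q(\langle G,v_r\rangle-o_r)\big)\ge l_u\ \text{ for all }s\le u<t_b\Big\}.$$

Here the integers $t_a\le t_b$, the functions $\phi_r$ and the numbers $l_u$ are arbitrary. The pair $(v_r,o_r)\in\mathcal E\times\mathbb R$ is piecewise constant in $r$, with at most $\gamma^{-2}$ pieces.

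**Lemma 6.1.** With probability at least $1-1/d$, the following hold.

- **(E1)** $\|\Delta_{II}\|_{\rm op}\le C\sqrt{|I|\log d/N}$ whenever $|I|\le6k$.
- **(E2)** If $\mathcal P$ is a path set, a half-space, or the intersection of one of each, then the number of null $j$ with $G_j\in\mathcal P$ differs from $d'\mathsf P(\mathcal P)$ by at most $0.01d'\mathsf P(\mathcal P)+\gamma^4k$.
- **(E3)** $\|\chi\|\preceq\delta E_0$.

This event does not involve $\eta$. The proof of Theorem 3.5 is deterministic on it.

Let $s_j(t)$ be the last time $s\le t$ with $\theta_j^s=0$. Define

$$x^t=q^{-t}\theta^t,\qquad\hat e^t=q^{-t}(e^t,\sigma),\qquad p^t=\big((q^{-s_j(t)}\theta_j^*)_j,\ q^{-t}\sigma\big),\qquad\pi_t=\|p^t\|.$$

Each entry of $p^t$ has constant sign and nondecreasing magnitude. Also $\pi_0=E_0$, $q^t\pi_t\le E_0$ and $q^{1/\eta}\ge1/3$.

The next lemma shows that $p^t$ tracks the rescaled error, and that $c_t$ is small apart from a short transient $a_t$. When $\beta=0$, read $a_t=a_t/\beta=0$.

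**Lemma 6.2.** There is a sequence $a_t$ of constant sign, with $q^{-t}|a_t|$ nonincreasing, such that for $s\le t\le T$:

- **(a)** $|a_0|\le C\sqrt{k^*}E_0$ and $\eta\sum_{u\le T}q^{-u}|a_u|\le E_0/\sqrt N$. Moreover, $|c_t-a_t|\le C\delta E_t/\sqrt k$ and $|\nu_t-a_t/\beta|\le C\delta E_t$.
- **(b)** $\|\hat e^t-p^t\|\le C\delta\Lambda^2\pi_t$. In particular, $E_t/2\le q^t\pi_t\le2E_t$.
- **(c)** $\big\|\big(\max_{s\le u\le t}|[\Delta(\hat e^u-\hat e^s)]_j|\big)_j\big\|_{(k)}\le C\delta(\eta(t-s)+\delta)\pi_t$. If $t-s\le2/\eta$, then $\pi_t\le C\pi_s$.
- **(d)** $E_t\le C(E_s+|a_s|)$.

Cut $[0,T]$ into blocks of $\lceil\gamma/\eta\rceil$ times. Cut again whenever $q^{-t}|a_t|$ passes a level $\gamma(1+\gamma)^iE_0$, $i\ge0$. This gives $\preceq1/\gamma$ intervals. Let $[t]$ be the first time in the interval containing $t$, and put

$$\tilde p^t=(p^t,\ q^{-t}a_t/\beta),\qquad v_t=Z\tilde p^{[t]}\in\mathcal E,\qquad k_0=\gamma^{2/5}k.$$

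By (E1) and Lemma 6.2(c), $\|v_t\|\asymp\pi_t+q^{-t}|a_t|$.

**Lemma 6.3.** There is $v^\circ\in\mathcal E$ with $\|v^\circ\|\le1/\Lambda$ and $\langle v^\circ,v_t\rangle\ge\Lambda^{-4}\|v_t\|$ for all $t\le T$. Moreover, all but $k_0/3$ coordinates $j\in[d]$ are null and satisfy, for all $s,t\le T$:

- **(R1)** $|\sqrt Nq^{-t}(\xi_j^t-c_t)-\langle G_j,v_t\rangle|\le\gamma^{1/4}\|v_t\|$.
- **(R2)** $|\langle G_j,v_t\rangle|\le C\sqrt{\log d}\,\|v_t\|$.
- **(R3)** The inequalities $\eta\xi_j^s\ge\lambda_s$ and $\eta\xi_j^t\le-\lambda_t$ do not both hold.

Call these coordinates *regular*. Put $\tau_t=\Lambda q^t\pi_t/\sqrt N$. By (R1), (R2) and Lemma 6.2(a), regular coordinates satisfy

$$|\xi_j^t-a_t|\le(\tau_t+|a_t|)/4,\qquad|x_j^t|\preceq\pi_t/\sqrt N. \tag{6.2}$$

Let $t_0$ be the first time with $|a_t|\le\tau_t$. This inequality persists by monotonicity, and $t_0\le1/\eta$ by Lemma 6.2(a). Call a step $t\ge t_0$

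$$\textit{open}\ \text{ if }\lambda_t\le2\eta\tau_t,\qquad\textit{closed}\ \text{ otherwise.} \tag{6.3}$$

At a closed step all retained entries are nonzero. Also, **no regular coordinate enters or changes sign at a closed step**, because doing so would give $\lambda_t\le\eta|\xi_j^t|\le2\eta\tau_t$.

The last auxiliary lemma says that the retained null coordinates are unbiased in any new direction, and that most of them are not tiny.

**Lemma 6.4.** Let $1\le t_a\le t_b\le T$, and let $J$ be the set of regular coordinates that are positive throughout $[t_a,t_b]$.

- **(i)** Let $w\in\mathcal E$ be a unit vector with $|\langle w,v_s\rangle|\le\gamma^{1/2}\|v_s\|$ for all $s<t_b$. At most $0.6|J|+2k_0$ members of $J$ have $\langle G_j,w\rangle\ge-0.1$.
- **(ii)** At least $0.9|J|-2k_0$ members of $J$ have $x_j^{t_b}\ge\frac{\eta}{2\Lambda^4\sqrt N}\sum_{r=t_a}^{t_b-1}\|v_r\|$.

The same statements hold with all signs reversed.

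### 6.2 Proof of Lemma 3.3

Write $\xi_j^u=\psi_ja_u+\omega_j^u$, where $\psi_j=1+\Delta_{jf}/\beta=1+O(\delta/\sqrt k)$, or $\psi_j=1$ if $\beta=0$. By Lemma 6.2(a),

$$\omega_j^u=q^u[\Delta\hat e^u]_j+O(\delta E_u/\sqrt k).$$

Define the noise envelope

$$\Omega_j=\Lambda^3\Big(\tau_t+q^t\chi_j+\max_{u\le t}q^{t-u}|\omega_j^u|+\max_{t\le u\le T}|\omega_j^u|\Big).$$

Since $t\ge t_0$, for all $u\ge t$ we have $|\xi_j^u|\le\Omega_j$ and, by Lemma 6.2(d), $E_u\le CE_t$. Apply Lemma 6.2(c) to $[0,t]$, and then to consecutive windows of length at most $2/\eta$ covering $[t,T]$. With (E3), this gives $\|\Omega\|_{(k)}\preceq\delta E_t$.

**Part 1.** We claim that

$$|\theta_j^*|>2\Omega_j\quad\Longrightarrow\quad\operatorname{sign}(\theta_j^*)\,\bar\theta_j^{t+1}\ge\eta\big(|\theta_j^*|/2-\Omega_j\big). \tag{6.4}$$

With $s=s_j(t)$, we have

$$\bar\theta_j^{t+1}=\eta\sum_{u=s}^tq^{t-u}(\theta_j^*+\psi_ja_u+\omega_j^u).$$

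The total weight $W=1-q^{t+1-s}$ is at least $\eta$ and at least $\eta(t+1-s)/(2\Lambda^2)$. So the $\omega$ terms contribute at most $W\Omega_j/2$ in magnitude.

The $a$ terms obey the same bound in two cases. If $s\ge t_0$, use $q^{t-u}|a_u|\le\tau_t$. If $t-s\ge1/\eta$, use $W\ge1/2$ and Lemma 6.2(a). In both cases (6.4) follows.

In the remaining case $s<t_0\le t<2/\eta$. By symmetry assume $a_0>0$. If $\theta_j^*>0$, the $a$ terms have the favorable sign, so let $\theta_j^*<-2\Omega_j$.

By (E2), more than $4k$ null indices $i$ have $\sqrt N\langle Z_i,Z_f\rangle>z_*\|Z_f\|$. Since $\|\omega^s\|_{(k)}\le C\delta E_s$, one of them lies outside $S_s\cup S_{s+1}$ and has $|\omega_i^s|\le\tau_t$. If $\chi_j=0$, then $\psi_i\ge\psi_j$. Otherwise $\chi_j=\delta E_0\ge|\psi_i-\psi_j|a_s$.

Coordinate $j$ entered at step $s$ and coordinate $i$ did not. Hence

$$|\theta_j^*+\psi_ja_s|\ge\psi_ja_s-\chi_j-\tau_t-|\omega_j^s|\ge\psi_ja_s-\Omega_j.$$

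Because $|\theta_j^*|>\Omega_j$, this forces $\psi_ja_s\le(|\theta_j^*|+\Omega_j)/2$. Since $a_u\le a_s$ for $u\ge s$, (6.4) follows again.

**Part 2.** Next we show that little signal is lost after step $t$. Fix $\mu>0$ and let

$$\mathcal B=\{j:\Omega_j>\mu/100\},\qquad\mathcal G=\{j\notin\mathcal B:|\theta_j^*|>\mu\}.$$

If $j\notin\mathcal B\cup S_{t+1}$, then $|\bar\theta_j^{t+1}|\le\lambda_t\le\eta\Omega_j$, so (6.4) gives $|\theta_j^*|\le4\Omega_j$. Consequently

$$|\theta_j^u|\le(1-q^{u-t})\mu/20\qquad\text{for all }u>t. \tag{6.5}$$

Call $j\in\mathcal G$ *secure* at time $u$ if $\operatorname{sign}(\theta_j^*)\theta_j^u\ge(1-q^{u-t})\mu/3$. By (6.4), all of $\mathcal G$ is secure at time $t+1$. By (6.1), its members never take the wrong sign afterwards, and a secure member stays secure unless it is dropped.

Suppose a secure member is dropped at step $u$. Then every retained entry has magnitude at least $(1-q^{u+1-t})\mu/3$. So every retained member of $\mathcal G$ is secure, and (6.5) gives $S_{u+1}\subseteq S_{t+1}\cup\mathcal B$. The number of insecure members is then at most

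$$|S_{t+1}\setminus S_{u+1}|=|S_{u+1}\setminus S_{t+1}|\le|\mathcal B|.$$

At other steps this number cannot increase. Hence, for every $u>t$, at most $2\min(k,|\mathcal B|)$ coordinates outside $S_u$ have $|\theta_j^*|>\mu$. Integrating against $2\mu\,d\mu$ gives $\|\theta^*_{S_u^c}\|\le C\|\Omega\|_{(k)}$.

**Part 3.** Let $D_0=C\|\Omega\|_{(k)}$ bound both $\|\theta^*_{S_{u+1}^c}\|$ and $\|\xi^u\|_{(2k)}$ for $u\ge t$. With $S=S_{u+1}$,

$$e^{u+1}=qe^u-\eta\xi_S^u+(\eta\theta^*+q\theta^u)_{S^c},\qquad e^{u+1}_{S^c}=\theta^*_{S^c}.$$

By (7.1) below, $\|\theta^u_{S^c}\|\le\|\theta^{u+1}-\theta^u\|\le2\eta(\|e^u\|+D_0)$. Taking the inner product with $e^{u+1}$ gives

$$\|e^{u+1}\|^2\le\|e^{u+1}\|(q\|e^u\|+\eta D_0)+\eta D_0(3D_0+2\|e^u\|).$$

Young's inequality and convexity of the square yield

$$\|e^{u+1}\|^2\le(1-\eta/2)\|e^u\|^2+15\eta D_0^2.$$

Iterating proves the lemma with $D=6D_0$. ∎

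### 6.3 Proof of Lemma 3.4

**Part 1.** Let $\beta>0$, $t_a\ge1$ and $t_b=t_a+\lceil1/\eta\rceil\le T$. Suppose that steps $t_a,\dots,t_b-1$ are closed. We claim that at time $t_b$ at least $\gamma^{1/3}k$ regular coordinates have each sign.

Suppose fewer are negative. A regular coordinate that is nonzero at $t_b$ kept its sign throughout the window. So Lemma 6.4(ii) shows that the positive regular entries of $x^{t_b}$ sum to at least $k\pi_{t_b}/(C\Lambda^4\sqrt N)$.

There are at most $2\gamma^{1/3}k$ other nonzero null entries. By Lemma 6.2(b) and Cauchy–Schwarz, their $\ell_1$-norm is $\preceq\gamma^{1/6}k\pi_{t_b}/\sqrt N$. On the other hand, Condition 3.1 gives

$$\Big|\sum_{j\notin S^*}x_j^{t_b}\Big|=q^{-t_b}\Big|\sum_{j\in S^*}e_j^{t_b}-\nu_{t_b}/\beta\Big|\le C\sqrt{k^*}\,\pi_{t_b}\le\gamma k\pi_{t_b}/\sqrt N.$$

This is a contradiction. The other sign is symmetric.

**Part 2.** We find the first open step. If $\beta=0$, then $t_0=0$ and $S_1$ contains a regular coordinate, so step $0$ is open.

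If $\beta>0$, then by (6.2) all regular coordinates that are nonzero at time $t_0$ have the same sign. Closed steps preserve this property. By Part 1, one of the steps $t_0,\dots,t_0+\lceil1/\eta\rceil$ must be open.

**Part 3.** Suppose the second assertion fails, so that $\pi_u>\gamma^{-6}\pi_t$. Put

$$\ell=\lceil4\eta^{-1}\log(1/\gamma)\rceil.$$

Lemma 6.2(d) gives $\pi_r\le Cq^{t-r}\pi_t\le\gamma^{-5}\pi_t$ for $t\le r\le\min(t+\ell,T)$. Hence $u>t+\ell$.

Let $U$ consist of the index $0$ and those $j\in S^*$ for which $\theta_j^r=0$ at some $r\in[t+\ell,u]$. Cover this range by $\preceq1$ windows of at most $\lceil1/\eta\rceil$ times. If coordinate $j$ vanishes in a window ending at $r$, then $q^r|p_j^r|\ge|\theta_j^*|/3$. Lemmas 3.3 and 6.2(b) give $q^r\|p^r_{S^*}\|\preceq\gamma E_t$. Since $\sigma\le\gamma E_t$, it follows that $\|(\theta^*,\sigma)_U\|\preceq\gamma E_t$. By Lemma 6.2(d),

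$$\|\tilde p_U^s\|\preceq\gamma q^{-s}E_t\preceq\gamma\|\tilde p^s\|\qquad\text{for all }s\le t. \tag{6.6}$$

Now let $\bar p=\eta\sum_{r=t+1}^{u-1}\tilde p^{[r]}$. Monotonicity and Lemma 6.2(c), applied to the last $\lceil1/\eta\rceil$ terms, give $\|\bar p\|\ge\pi_u/C$.

Outside $U$, the entries of $p^r$ do not change on $[t+\ell,u]$. The $f$ entry of each summand is $O(\pi_t)$. Hence $\|\bar p_{U^c}\|\preceq\gamma^{-5}\pi_t\le\gamma\pi_u$. Together with (6.6) and (E1), this shows that $w=Z\bar p/\|Z\bar p\|$ satisfies

$$|\langle w,v_s\rangle|\le\gamma^{1/2}\|v_s\|\qquad\text{for all }s\le t.$$

Let $J^\pm$ be the regular coordinates of each sign at time $t+1$. No regular coordinate enters or changes sign at steps $t+1,\dots,u-1$, and at least $k-k_0$ are nonzero at time $u$. So all but $k_0$ members of $J^+\cup J^-$ keep their sign through time $u$.

For such a member, sum (R1) over these steps. By (6.2), $|x_j^{t+1}|\preceq\gamma^6\pi_u/\sqrt N$. Also $\eta\sum_{r=t+1}^{u-1}\|v_r\|\preceq\pi_u$. We obtain

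$$x_j^u=\bar c+\frac{\|Z\bar p\|}{q\sqrt N}\big(\langle G_j,w\rangle+\epsilon_j\big),\qquad|\epsilon_j|\le0.1,$$

where $\bar c$ does not depend on $j$.

If $\bar c\le0$, every surviving member of $J^+$ has $\langle G_j,w\rangle\ge-0.1$. Lemma 6.4(i), with $t_a=t_b=t+1$, then gives $|J^+|-k_0\le0.6|J^+|+2k_0$. So $|J^+|\le8k_0$. Likewise, $\bar c\ge0$ implies $|J^-|\le8k_0$.

For $\beta>0$, either conclusion contradicts Part 1 with $t_b=u$. For $\beta=0$ we have $\bar c=0$, so both hold, contradicting $|J^+|+|J^-|\ge k-k_0$. ∎

### 6.4 Proof of Theorem 3.5

Fix a time $t^*$ in the stated range, and let $t_1=\lfloor t^*/2\rfloor$.

Suppose first that some open step $t\le t_1$ has $E_t<\sigma/\gamma$. Lemma 6.2(b) gives $\|e^t\|\le\|\theta^*\|+C\delta\Lambda^2E_t$. Lemma 3.3 then gives the required bound at time $t^*$.

Otherwise every open step $t\le t_1$ has $\sigma\le\gamma E_t$. For such a step, let $t^+$ be the first open step at or after $t+\ell$, or $\infty$ if there is none. Consider $t+\ell\le u\le\min(t^+,t_1)$.

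Lemma 3.3 gives $E_u\le\gamma^{1/2}E_t$. Lemma 3.4, applied to the last open step before $t+\ell$, gives $E_u\le\gamma^{-12}\exp(-\eta(u-t))E_t$. The geometric mean of these bounds, with weights $24/25$ and $1/25$, is

$$E_u\le\exp(-\eta(u-t)/25)\,E_t.$$

Iterate this from the first open step, where $E_t\le2E_0$. Use Lemma 6.2(d) for the final incomplete stretch and for $[t_1,t^*]$. This yields

$$E_{t^*}\le C\exp\big(-(\eta t_1-3-\eta\ell)/25\big)E_0.$$

In this case $\sigma\le2\gamma E_0$, so $E_0\le2\|\theta^*\|$. Since $\eta\ell\le4C_0\log\Lambda+1$, the right side is at most $\varepsilon\|\theta^*\|$ for $C_1$ large. ∎

### 6.5 Proofs of Corollaries 3.7 and 4.1

For FG-HT, $\theta^{t+1}$ minimizes $\langle g^t,\theta-\theta^t\rangle+\|\theta-\theta^t\|^2/(2\eta)$ over $k$-sparse vectors. With (7.3), this gives

$$\mathcal F(\theta^{t+1})\le\mathcal F(\theta^t)-\tfrac\eta2\|g^t_{S_t}\|^2.$$

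Theorem 3.5 gives $\|R^T\|\le C\sqrt k\,\theta_{\min}/d$. Hence $\|e^t\|\le2\|R^t\|<\theta_{\min}$ for all $t\ge T$, so $S_t\supseteq\operatorname{supp}(\theta^*)$. Then

$$\|R^t\|^2=-\langle g^t,e^t\rangle\le2\|g^t_{S_t}\|\|R^t\|,$$

and $\mathcal F$ contracts by the factor $1-\eta/4$ at every step. This proves Corollary 3.7.

For (4.1), we have $\zeta^t=\nabla^2\mathcal F\,(\theta^t-\widetilde\theta)-\nabla^2f_{i_t}\,(\theta^{t'}-\widetilde\theta)$. With probability at least $1-1/d$, all these Hessians have entries bounded by $\max A_{ij}^2\le C\log d$.

If the run is admissible before time $t$, then (7.1) gives $\|\theta^{u+1}-\theta^u\|\le C(\eta/\eta_0)E_u$ for $u<t$. So the last $m$ iterates lie within $Cm(\eta/\eta_0)E_t$ of $\theta^t$. Their differences are $2k$-sparse, whence

$$\|\zeta^t\|_\infty\le C\sqrt k\,m(\eta/\eta_0)E_t\log d\le\gamma E_t/\sqrt N.$$

Induction on $t$ proves Corollary 4.1. ∎

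### 6.6 Proof of Theorem 3.8

Here $k\ge\log^3d$ and $\delta\le\sqrt{k^*/k}/\log d$, and (E1) still holds with probability $1-d^{-2}$. All $o(\cdot)$ terms below are uniform in $t$ and $\eta$.

**Part 1.** The entries of $-g^0$ are $c_0+\langle Z_j,R^0\rangle=(1+o(1))\beta^2k^*$. So $S_1$ consists of the $k$ largest scores $\sqrt N\langle Z_j,R^0\rangle/\|R^0\|$.

The null scores are independent standard normals, and at least $k$ exceed $z_*$ except with probability $\exp(-\Omega(k))$. Given $R^0$, each true score is Gaussian with variance at most one and mean

$$\frac{\sqrt N\|R^0\|}{k^*+\beta^2(k^*)^2}.$$

This mean is at most $C$ when $\|R^0\|\le Ck^*$. Some true score therefore exceeds $z_*$ with probability at most $k^*\bar\Phi(z_*-C)+d^{-2}\le d^{-1/3+o(1)}$. Outside these events, $S_1$ is the set $S$ of the $k$ best null coordinates.

**Part 2.** Let $\theta^t$ now denote gradient descent restricted to $S$. The vector $(k^*/k)\mathbf 1_S$ has residual norm $O(\sqrt{k^*})$. By (E1), the least squares fit on $S$ therefore has norm $O(\sqrt{k^*})$. Gradient descent does not increase the distance to this fit, so $E_t\le C\sqrt{k^*}$. Recursion (7.2) then gives

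$$|c_t|\le(1-\eta\beta^2k/2)^tc_0+Ck^*/k=:B_t,\qquad\|R^t\|\le C(\sqrt{k^*}+B_t).$$

The set $S$ depends on the null columns only through their projections onto $\operatorname{span}(R^0,Z_f)$. Let $V\in\mathbb R^{k\times2}$ hold these projections for $j\in S$ in an orthonormal basis. Let $M$ be the Gram matrix of the orthogonal components. Then $M$ is an orthogonally invariant Wishart matrix independent of $V$, and

$$\theta^t=\eta\sum_{s<t}(I-\eta M)^{t-1-s}(c_s\mathbf 1+V\alpha_s),$$

where $\alpha_s\in\mathbb R^2$ is the projection of $R^s$.

With probability $1-O(1/d)$, the entries of $V$ are $O(\sqrt{\log d/N})$ and $\|M-I\|_{\rm op}\le C\delta$. Let $x$ be $\mathbf 1$ or a column of $V$. The component of $(M-I)^ix$ orthogonal to $x$ has a uniformly random direction. A union bound over coordinates and $i\ge1$ gives, with probability $1-O(1/d)$,

$$\|(M-I)^ix\|_\infty\le(C\delta)^i\sqrt{\log d}\,\|x\|_\infty.$$

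Since $\delta\sqrt{\log d}\to0$, the binomial theorem yields

$$\|(I-\eta M)^rx-q^rx\|_\infty\le o(1)\exp(-\eta r/2)\|x\|_\infty.$$

Also $\sqrt{\log d/N}\,\|\alpha_s\|=o(B_s)$. So the entries of $\theta^t$ on $S$ differ from one another by at most

$$o(1)\,\eta\sum_{s<t}\exp(-\eta(t-1-s)/2)B_s=o\big(\min(\eta tk^*,\,k^*/k)\big).$$

**Part 3.** Let $\mu_t$ be the mean of these entries, and put $\rho=1-\eta(1+\beta^2k)\ge7/8$. Averaging (6.1) over $S$ and using $c_t=\beta^2(k^*-k\mu_t)+o(k^*)$ gives

$$\mu_{t+1}=\rho\mu_t+(1+o(1))\eta\beta^2k^*.$$

Thus $\mu_t\asymp\min(\eta tk^*,k^*/k)$. By Part 2, for $t\ge1$ every entry of $\theta^{t+1}$ on $S$ is at least $1.8\eta\beta^2k^*$.

Every candidate outside $S$ has magnitude at most

$$\eta(|c_t|+1+C\delta\|R^t\|)\le(1+o(1))\eta\beta^2k^*.$$

By induction, FG-HT coincides with the restricted iteration forever. ∎

## 7 Appendix

### 7.1 Proof of Lemma 6.1

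The singular values of an $N\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). A union bound gives (E1) with probability $1-d^{-2}$.

Given $Z_f$, the variables $\chi_j^2/(\delta E_0)^2$ are independent and lie in $[0,1]$. Their means sum to at most $16k/(d\delta^2)\le16$. Chernoff's bound gives (E3) with probability $1-d^{-2}$.

For (E2) we use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Suppose a class cuts at most $\Pi$ subsets from any $2d'$ points. Then, with probability at least $1-2d^{-2}$, the count $X$ of each set in the class satisfies

$$|X-\mathbb EX|\le2\sqrt{\max(X,\mathbb EX)\log(4\Pi d^2)}.$$

It therefore suffices to prove $\log\Pi\preceq k^*\gamma^{-3}$.

A path set has $P\le\gamma^{-2}$ intervals, and $Q$ takes $L\le3\Lambda\gamma^{-1/4}$ values. A point receives one label $\alpha_i$, its value of $Q$, on each interval $i$. The labels are determined by $PL$ half-spaces. By Sauer's lemma, there are at most $(2d+1)^{(k^*+3)PL}$ labelings of the points.

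For each interval $i$ and label $\alpha$, record three numbers:

- $\mathrm{tot}_i(\alpha)$, the sum of $\phi_r(\alpha)$ over the interval;
- $\mathrm{need}_i(\alpha)$, the smallest incoming sum that meets all constraints in the interval;
- $\mathrm{start}_i(\alpha)$, the largest outgoing sum over starts $s<t_a$ in the interval that meet its constraints, or $-\infty$ if there is none.

A point belongs to the path set exactly when, for some $i$, $\mathrm{start}_i(\alpha_i)$ is finite and

$$\mathrm{start}_i(\alpha_i)+\sum_{i<h<i'}\mathrm{tot}_h(\alpha_h)\ge\mathrm{need}_{i'}(\alpha_{i'})\qquad\text{for all }i'>i.$$

Fix the labeling and one of the $2^{PL}$ finiteness patterns. Membership of all points is then decided by at most $2dP^2$ linear inequalities in $3PL$ variables. These have at most $(2dP^2+1)^{3PL}$ outcomes. An additional half-space contributes a factor $(2d+1)^{k^*+3}$. Hence $\log\Pi\preceq k^*\gamma^{-3}$, however many steps the path has. ∎

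### 7.2 Proof of Lemma 6.2

Put $D^t=\theta^{t+1}-\theta^t$. Since $\theta^{t+1}$ is at least as close to $\bar\theta^{t+1}$ as $\theta^t$ is,

$$\|D^t\|^2\le-2\eta\langle g^t,D^t\rangle,\qquad\text{so}\qquad\|D^t\|\le2\eta\|g^t\|_{(2k)}. \tag{7.1}$$

We have $-g^t=e^t+\xi^t$. For $\beta>0$, (E1) and $|\nu_t|\le\beta\sqrt{2k}E_t$ give $|\nu_t-c_t/\beta|\le C\delta E_t$. For every $\beta$, therefore,

$$\|\xi^t-c_t\mathbf 1\|_{(2k)}\le C\delta(E_t+|c_t|).$$

**The common term.** Let $\beta>0$. By (E1),

$$c_{t+1}-c_t=-\beta^2\mathbf 1^\top D^t+O(\delta\|D^t\|).$$

Pair each dropped coordinate with an entering one, whose candidate is at least as large in magnitude. This shows that

$$\mathbf 1^\top D^t=-\eta\sum_{j\in S_t}g_j^t-\eta\sum_{j\in S_{t+1}\setminus S_t}\vartheta_jg_j^t\qquad\text{for some }\vartheta_j\in[0,2].$$

The error $e^t$ has $\ell_1$-norm at most $\sqrt{k^*}E_t$ outside $S_t$, and its entries sum to $\nu_t/\beta$. So $|\sum_{j\in S_t}e_j^t|\le C(|c_t|+\sqrt{k^*}E_t)$. Combining these estimates,

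$$c_{t+1}=(1-\eta\beta^2k\varrho_t)c_t+O\big(\eta(\sqrt{k^*}+\delta\sqrt k)E_t\big),\qquad\varrho_t\in[1/2,4]. \tag{7.2}$$

Apart from admissibility, this derivation uses only (E1), $k\ge k^*$, $k\to\infty$ and $\delta\to0$. It also applies when the support is held fixed.

**Parts (a) and (b).** Define $a_t=c_0\prod_{u<t}(1-\eta\beta^2k\varrho_u)$. Each factor lies in $[0,\,q(1-\eta\beta^2k/4)]$. Also $|c_0|\le C\sqrt{k^*}E_0$ and $\sqrt{k^*}\le\gamma^5k/\sqrt N$. These facts give the first two bounds in (a). With (7.2), they also give

$$q^{-t}|c_t-a_t|\le C\frac\delta{\sqrt k}\max_{u<t}\|\hat e^u\|.$$

For $\beta=0$ these bounds are trivial. Unrolling (6.1) gives

$$\hat e_j^t-p_j^t=-\eta\sum_{u=s_j(t)}^{t-1}q^{-u-1}\xi_j^u,$$

which vanishes outside $S_t$. Hence $\|\hat e^t-p^t\|\le C\delta\Lambda^2\max_{u<t}\|\hat e^u\|$. Since $\pi_t$ is nondecreasing, induction gives $\|\hat e^t\|\le2\pi_t$. This proves (b) and the rest of (a).

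**Part (c).** By (7.1),

$$\|\hat e^{u+1}-\hat e^u\|\le C\eta\big(\|\hat e^u\|+\sqrt k\,q^{-u}|a_u|\big).$$

The second terms sum to at most $C\delta\pi_0$. Each increment has at most $3k$ nonzero entries, so (E1) and the triangle inequality give the first claim. The discrete Gronwall inequality gives the second.

**Part (d).** For $2k$-sparse $D$, (E1) gives

$$\|AD\|^2/N\le2(1+2\beta^2k)\|D\|^2\le\|D\|^2/(2\eta). \tag{7.3}$$

With (7.1), this yields

$$\mathcal F(\theta^{t+1})\le\mathcal F(\theta^t)+\eta\|\zeta^t\|_{(2k)}^2\le(1+C\eta\delta^2)\mathcal F(\theta^t).$$

Since $\|R^t\|\asymp E_t+|a_t|$ and $\eta T\delta^2\le1$, (d) follows. ∎

### 7.3 Proof of Lemma 6.3

**The vector $v^\circ$.** For $i\ge0$, let $r_i\le T$ be the first time with $\pi_t\ge2^i\pi_0$. There are at most $2\Lambda^2$ such indices $i$. Let

$$p^\circ=\Big(\sum_ip^{r_i}/\pi_{r_i},\ \operatorname{sign}(a_0)\Big).$$

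Entrywise monotonicity gives $\langle p^\circ,\tilde p^t\rangle\ge\|\tilde p^t\|/2$. By (E1), $v^\circ=Zp^\circ/(3\Lambda^3)$ has the required properties.

**(R1).** For null $j$, Lemma 6.2(a), admissibility and the choice of intervals give

$$\Big|q^{-t}(\xi_j^t-c_t)-\langle Z_j,v_t\rangle-[\Delta(\hat e^t-p^{[t]})]_j\Big|\preceq\gamma\|v_t\|/\sqrt N.$$

By Lemma 6.2(b) and (c), the entrywise maximum of $|\Delta(\hat e^t-p^{[t]})|$ over one interval has $\|\cdot\|_{(k)}$-norm $\preceq\delta\gamma\|v_t\|$. So $\preceq\gamma^{3/2}k$ coordinates violate (R1) on that interval, and $\preceq\gamma^{1/2}k$ do so overall.

**(R2).** For any $v\in\mathcal E$ and any $k^*$ null indices, (E1) gives $\sum_j\langle G_j,v\rangle^2\le Ck^*\|v\|^2\log d$. Hence

$$\#\{j\text{ null}:|\langle G_j,v\rangle|>C\sqrt{\log d}\,\|v\|\}\le k^*. \tag{7.4}$$

So $\preceq k^*/\gamma$ coordinates violate (R2).

**(R3).** Let $j$ satisfy (R1) and $\eta\xi_j^s\ge\lambda_s$, and write $\hat v_s=v_s/\|v_s\|$. By (E2), more than $2k$ null indices $i$ satisfy (R1) and $\langle G_i,\hat v_s\rangle>z_*$. One of them lies outside $S_s\cup S_{s+1}$, so $\eta\xi_i^s\le\lambda_s$. Hence $\langle G_j,\hat v_s\rangle\ge z_*-1$.

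The negative inequality is symmetric, so violating (R3) implies $\langle G_j,\hat v_s-\hat v_t\rangle\ge2(z_*-1)$. The vectors $\tilde p^t$ lie in one orthant, so $\|\hat v_s-\hat v_t\|^2\le2+o(1)$. This half-space therefore has probability at most

$$\exp(-(1-o(1))z_*^2)\le(k/d)^{3/2}.$$

By (E2), it contains at most $3\gamma^4k$ of the $G_j$. There are $\preceq\gamma^{-2}$ pairs of intervals.

The exceptions, together with $S^*$, number $\preceq\gamma^{1/2}k$, which is less than $k_0/3$. ∎

### 7.4 Proof of Lemma 6.4

For (ii), let $v_r'=v_r/\|v_r\|$. For (i), let $v_r'$ be the projection of this vector onto $w^\perp$, and discard the at most $k^*$ indices counted by (7.4) for $v=w$. Define

$$X_r(G)=\frac\eta q\Big(q^{-r}c_r+\frac{\|v_r\|}{\sqrt N}\big(Q(\langle G,v_r'\rangle)+3\gamma^{1/4}\big)\Big).$$

By Lemma 6.3, every remaining regular $j$ satisfies, for all $r<t_b$,

$$X_r(G_j-v^\circ)+\frac{\eta\|v_r\|}{2\Lambda^4\sqrt N}\ \le\ \eta q^{-r-1}\xi_j^r\ \le\ X_r(G_j). \tag{7.5}$$

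Let $\mathcal P$ be the set of $G$ for which some $s<t_a$ has

$$\sum_{r=s}^uX_r(G)\ge q^{-u-1}\lambda_u\qquad\text{for all }s\le u<t_b.$$

Both $\mathcal P$ and $\mathcal P+v^\circ$ are path sets. For the remaining regular coordinates, we claim that

$$G_j\in\mathcal P+v^\circ\quad\Longrightarrow\quad j\in J\quad\Longrightarrow\quad G_j\in\mathcal P. \tag{7.6}$$

If $j\in J$, let $s<t_a$ be the last time with $x_j^s\le0$. For $s\le u<t_b$,

$$q^{-u-1}\lambda_u\le x_j^{u+1}=x_j^s+\sum_{r=s}^u\eta q^{-r-1}\xi_j^r\le\sum_{r=s}^uX_r(G_j).$$

This proves the second implication.

Now let $G_j-v^\circ\in\mathcal P$, with starting time $s$. Then (7.5) gives $\eta\xi_j^s>\lambda_s$. Becoming negative at a step $r$ would require $\eta\xi_j^r\le-\lambda_r$, so (R3) shows that coordinate $j$ is never negative. Thus $x_j^s\ge0$.

By (7.5) and induction, its candidate strictly exceeds the threshold at every step in $[s,t_b)$. This proves the first implication. Summing the margins in (7.5) also gives the lower bound on $x_j^{t_b}$ stated in (ii).

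It remains to count. Since $\|v^\circ\|\le1/\Lambda$,

$$\mathsf P(\mathcal P+v^\circ)=\int_{\mathcal P}\exp\big(-\langle G,v^\circ\rangle-\|v^\circ\|^2/2\big)\,d\mathsf P(G)\ge0.99\,\mathsf P(\mathcal P)-1/d.$$

Put $K=d'\mathsf P(\mathcal P)$. By (E2), at least $0.98K-k_0$ remaining regular indices satisfy the left side of (7.6). Therefore

$$0.98K-k_0\le|J|\le1.01K+k_0,$$

and (ii) follows.

In case (i), membership in $\mathcal P$ depends only on the projection of $G$ onto $w^\perp$. So $\mathcal P\cap\{\langle G,w\rangle\ge-0.1\}$ has probability at most $0.54\,\mathsf P(\mathcal P)$. By (E2) and (7.6), the count in (i) is at most $0.55K+k_0\le0.6|J|+2k_0$. ∎
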